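# Minimax Estimation in Partially Linear Models When the Exposure Is Mostly Missing

Claude

*Autonomous unpublished manuscript*

We study the model $Y=X^T\beta+\nu(Z)+\epsilon$ when $(Y,Z)$ is recorded on $N$ subjects and the exposure $X$ on about $n$ of them. The variables are bounded, and $X$ is observed with a known probability $\pi(Y,Z)$ of order $n/N$. The confounder $Z$ has dimension $d$, and $\nu$ and $E(X|Z)$ have Hölder exponents $\alpha$ and $\gamma$. Assuming that the density of $Z$ is bounded below and has exponent $\max(\alpha,\gamma)$, we find the minimax rate for $\beta$ at every cohort size. With $n$ complete observations alone, root-$n$ estimation requires $\alpha+\gamma\ge d/2$. With the incomplete cases and a scalar exposure, it is possible exactly when $\max(\alpha,\gamma)\ge d/4$ and $N$ is at least of order $n^{d/(2\alpha+2\gamma)}$, for which $N\ge n^2$ suffices. Thus one of the two functions may be merely bounded, and our estimator need not know which. When $N\ge n^3$, a second version needs no density for $Z$. With two or more exposures the threshold is different. We also give a linear expansion above the threshold and the detection boundary for the hypothesis of no effect.

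KEY WORDS: Double robustness; Minimax rate; Missing at random; Quadratic functional; Semiparametric estimation; Two-stage study; U-statistic.

## 1. INTRODUCTION

A standard way to adjust the effect of an exposure $X\in\mathbb R^p$ on a response $Y$ for confounders $Z$ is the partially linear model

$$Y=X^T\beta+\nu(Z)+\epsilon,\qquad E(\epsilon|X,Z)=0, \tag{1}$$

with $\nu$ unknown (Robinson 1988). When $X$ is expensive, it is often measured on a small part of a large cohort. Liang, Wang, Robins, and Carroll (2004), henceforth LWRC, estimated $\beta$ when $X$ is missing with a probability that depends on $(Y,Z)$, building on Robins, Rotnitzky, and Zhao (1994). They showed that using the incomplete cases reduces the asymptotic variance. In their setting the sampling fraction is fixed and the unknown functions are smooth enough for the complete cases alone to give the parametric rate. The gain is therefore a constant factor.

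This article asks how much the incomplete cases can be worth. We show that they can decide whether root-$n$ estimation is possible at all.

Write $m(Z)=E(X|Z)$, and let $\nu$ and $m$ have Hölder exponents $\alpha$ and $\gamma$. With $n$ complete observations, the benchmark rate is

$$n^{-1/2}+n^{-2(\alpha+\gamma)/(2\alpha+2\gamma+d)}. \tag{2}$$

Robins, Li, Tchetgen, and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) established it for the expected conditional covariance with a sufficiently smooth covariate density. Series and cross-fit estimators are root-$n$ consistent when $\alpha+\gamma>d/2$ (Donald and Newey 1994; Newey and Robins 2018). If nothing is assumed about one function beyond boundedness, the other needs $d/2$ derivatives.

Our main finding, for a scalar exposure and under the conditions of Section 2, is that a cohort of size $n^2$ halves this requirement. It is enough that either function have $d/4$ derivatives, and no cohort, however large, lowers the requirement further. The reason is that the cohort gives detailed information about

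$$b(Z)=E(Y|Z)=\beta m(Z)+\nu(Z).$$

If $\nu$ is smooth, then the rough part of $m$ is a multiple of the rough part of $b$ and can be learned without measuring $X$. This argument breaks down as $\beta\to0$. Handling small effects uniformly requires a bandwidth that shrinks with the effect, and it produces the exponent $2(\alpha+\gamma)/(4\gamma+d)$ when $\gamma<\alpha<d/4$.

We know of no earlier minimax analysis of this problem. Work on two-stage designs optimizes asymptotic variances (Tao, Zeng, and Lin 2020). Work on vanishing observation probabilities derives limit laws under conditions on the nuisance estimation errors (Zhang, Chakrabortty, and Bradic 2023; Kallus and Mao 2025). Risebrow and Berrett (2026) obtained minimax rates for linear regression with missing covariates and unlabeled data. Hu and Simchi-Levi (2026) gave structure-agnostic rates for (1) with complete data.

Section 2 gives the assumptions and the estimator, and Section 3 the results on estimation. Section 4 treats the hypothesis of no effect, and Section 5 discusses what remains open. All proofs are in the Appendix.

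## 2. THE MODEL AND ESTIMATORS

Let $(Y_i,X_i,Z_i,\delta_i)$, $i=1,\dots,N$, be independent and identically distributed. The exposure $X_i$ is observed only when $\delta_i=1$, and

$$P(\delta=1|X,Y,Z)=\pi(Y,Z)$$

is known. We let $n\to\infty$, with $N\ge n$ an arbitrary function of $n$, and allow $\pi$ to depend on $n$.

For $a>0$, the Hölder norm $\|g\|_a$ bounds the derivatives of $g$ through order $k=\lceil a\rceil-1$ and the Hölder constants of exponent $a-k$ of those of order $k$. We let $\|g\|_0$ be the supremum norm. Fix $L\ge2$ and $\alpha,\gamma\ge0$, and put

$$t=\alpha+\gamma>0,\qquad s=\max(\alpha,\gamma).$$

**Assumption 1.** Model (1) holds, and

(a) $Z\in[0,1]^d$, $Y$ and the coordinates of $X$ are bounded in absolute value by $L$, and $\operatorname{cov}(X|Z)\ge L^{-1}I$;

(b) $\|\nu\|_\alpha\le L$, and each coordinate of $m$ has $\|m_k\|_\gamma\le L$;

(c) $n/(LN)\le\pi\le Ln/N$.

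**Assumption 2.** $Z$ has a density $f\ge1/L$ with $\|f\|_s\le L$.

Assumption 1(a) implies $|\beta|\le L^{3/2}$. Assumption 2 parallels the smoothness that LWRC required of the density of $Z$. All $O_p$ and $o_p$ statements are uniform over the distributions satisfying the stated assumptions.

Here is the idea of the estimator for $p=1$. We have $\beta=E\operatorname{cov}(X,Y|Z)/E\operatorname{var}(X|Z)$, and both terms can be estimated from pairs of subjects with nearby $Z$. The numerator needs $X$ on only one member of a pair, so it can use a fine bandwidth $\ell$. The denominator needs $X$ on both members, so it must use a coarser bandwidth $h$. It then misses the variation of $m$ between the two scales. We restore the part of this variation that is explained by regression on $b$. What remains is small if either $m$ or $m-b/\beta=-\nu/\beta$ is smooth.

For variables $G$ and $G'$, we use an average $T(G)$ and two pair statistics of the form $\sum_{i\ne j}w_{ij}G_iG'_j$. The first, $Q(G,G')$, works at scale $\ell$. The second, $D(G,G')$, isolates the scales between $\ell$ and $h$. They are specified below. The tuning parameter is a target accuracy $\eta$. Put $\eta_*=\max(\eta,n^{-1/2})$, $c_0=1/(2L^3)$, and $C_0=2L^4$.

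*Step 1.* Choose working functions $\mu_1(Y,Z)$ and $\mu_2(Y,Z)$ bounded by $L^2$; zero is allowed. Set
$$X^*=\mu_1+\delta(X-\mu_1)/\pi,\qquad (X^2)^*=\mu_2+\delta(X^2-\mu_2)/\pi .$$

*Step 2.* Compute $A=T(X^*Y)-Q(X^*,Y)$. Let $B$ be the least integer power of 2 that is at least $|A|+\eta_*$. This rough estimate of the effect size determines $h$.

*Step 3.* Compute
$$V_0=T\{(X^2)^*\}-(Q-D)(X^*,X^*),\qquad 
\Gamma=\max_{|\lambda|\le 4C_0/B}\{2\lambda D(X^*,Y)-\lambda^2D(Y,Y)\}.$$

*Step 4.* Set $\widehat\beta=A/\max(V_0-\Gamma,c_0)$.

**Kernel version.** Take

$$\ell=(nN\eta^2)^{-1/d},\qquad h=\max\left[\ell,\{B/(n\eta)\}^{2/d}\right]. \tag{3}$$

Let $\chi$ be the square of a smooth function compactly supported in $(0,1)^d$, with $\int\chi=1$. Let $K_0$ be the product of $d$ triangular densities on $[-1/(d+1),1/(d+1)]$. Define $K$ through its Fourier transform $\widehat K=1-(1-\widehat K_0)^{d+1}$, and write $K_h(z)=h^{-d}K(z/h)$. The weights of $Q$ are

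$$w_{ij}=\frac1{N(N-1)}\int\chi(u)K_\ell(Z_i-u)K_\ell(Z_j-u)\,du .$$

The weights of $D$ are the same with $K_\ell-K_h$ in place of $K_\ell$, and $T(G)=Q(G,1)$.

**Series version.** This is used only with $\eta\le n^{-1/2}$. Let $\ell$ be the greatest power of 2 not exceeding $n^{-2/d}$. Let $h$ be the least power of 2 that is at least $\{B/(n\eta)\}^{2/d}$, capped at 1. Let $P_h$ be the $N\times N$ least squares projection onto functions of $Z$ that are polynomials of degree at most $d$ on each dyadic cube of side $h$. The weights of $Q$ and $D$ are the off-diagonal entries of $P_\ell/N$ and $(P_\ell-P_h)/N$, and $T$ is the sample mean.

*Remark 1.* Step 1 is the augmentation of Robins et al. (1994). Removing diagonal terms from a quadratic statistic is standard (Bickel and Ritov 1988; Giné and Nickl 2008), and $K$ is an iterated twicing kernel (Newey, Hsieh, and Robins 2004). The use of $b$ resembles adjustment for a prognostic score (Hansen 2008). The new elements are the correction $\Gamma$ and the dependence of $h$ on the effect size.

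## 3. MAIN RESULTS

### 3.1 The Minimax Rate

Define

$$r=n^{-1/2}+(nN)^{-t/(2t+d)}+n^{-\kappa},\qquad
\kappa=\begin{cases}\dfrac{2(\gamma+s)}{4\gamma+d},&p=1,\\[2mm] \dfrac{2(\gamma+s)}{2\gamma+2s+d},&p\ge2.\end{cases} \tag{4}$$

**Theorem 1.** Under Assumptions 1 and 2, $r$ is the minimax rate for $\beta$, in the following sense.

(a) There is an estimator with $\widehat\beta-\beta=O_p(r)$. For $p=1$, the kernel version with $\eta=r$ is one.

(b) There is $c>0$ such that, for all large $n$, every $\pi$ satisfying Assumption 1(c), and every estimator $\widetilde\beta$,
$$\sup_P P(|\widetilde\beta-\beta|\ge cr)\ge1/4 .$$
This holds even if $Z$ is known to be uniform.

The second term of (4) reflects the supply of pairs with at least one measured exposure. The third reflects the supply of pairs with two, and enlarging the cohort does not reduce it. For $N=n$, (4) has the order of (2).

### 3.2 Root-$n$ Estimation When Only One Function Is Smooth

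For $p=1$, Theorem 1 shows that root-$n$ estimation is possible if and only if

$$\max(\alpha,\gamma)\ge d/4\qquad\text{and}\qquad n^{d/(2t)}=O(N). \tag{5}$$

Given the first condition, $N\ge n^2$ implies the second. Attaining the rate requires no knowledge of the exponents.

**Theorem 2.** Let $p=1$ and $\eta=n^{-1/2}$, and suppose that Assumption 1 holds.

(a) Under Assumption 2 and (5), the kernel version satisfies $\widehat\beta-\beta=O_p(n^{-1/2})$.

(b) If $\max(\alpha,\gamma)\ge d/4$ and $N\ge n^3$, then the series version satisfies $\widehat\beta-\beta=O_p(n^{-1/2})$, whatever the distribution of $Z$ on $[0,1]^d$.

Neither estimator depends on $(\alpha,\gamma)$, and the smaller exponent may be 0. Part (b) is thus a form of double robustness in which $d/4$ derivatives of either $\nu$ or $m$ are the only smoothness assumed.

Slightly above the threshold, the usual first-order theory is recovered. Let $\widetilde X=X-m(Z)$. Expand $\widetilde X\epsilon$ as a quadratic in $X$, and let $\phi(Y,Z)$ be the result of substituting $\mu_1$ for $X$ and $\mu_2$ for $X^2$. Put

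$$\Psi=\frac\delta\pi\widetilde X\epsilon-\frac{\delta-\pi}\pi\phi(Y,Z).$$

**Theorem 3.** Let $p=1$ and $\eta=n^{-1/2}/\log n$. Suppose that Assumption 1 holds with $\min(\alpha,\gamma)>0$ and $\max(\alpha,\gamma)>d/4$. Consider either

(a) the kernel version, under Assumption 2 and $N/(n^{d/(2t)}\log^2n)\to\infty$, with $w=\chi f$; or

(b) the series version, under $N/n^3\to\infty$, with $w=1$.

Then
$$\widehat\beta-\beta=\frac1{E\{w(Z)\widetilde X^2\}}\,\frac1N\sum_{i=1}^Nw(Z_i)\Psi_i+o_p(n^{-1/2}).$$

Since $|\Psi|=O(N/n)$, the Lindeberg theorem gives asymptotic normality whenever $(n/N)E(w^2\Psi^2)$ is bounded away from 0. If $\mu_j=E(X^j|Y,Z)$, then case (b) has exactly the influence function of the estimator $\widehat\beta_{\rm all}$ of LWRC.

*Remark 2.* Theorems 1(a) and 2 remain valid if $\pi$ is replaced by an estimate from independent data with $\sup|\widehat\pi/\pi-1|=O_p(n^{-1/2})$. The conditional means of the starred variables then change by $O_p(n^{-1/2})$, which does not affect Lemma A.2 or the bounds for $p\ge2$.

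### 3.3 Comparison With the Complete Cases

If $\pi\equiv n/N$, then the complete cases form a random sample of size about $n$, and their minimax rate is (2). Table 1 compares the resulting thresholds. Its last row comes from Theorem 4 below.

*Table 1. Conditions for the rate $n^{-1/2}$ under Assumptions 1 and 2*

| Problem | Complete cases only | All cases, $N\ge n^{d/(2t)}$ |
|---|---|---|
| Estimation, $p=1$ | $\alpha+\gamma\ge d/2$ | $\max(\alpha,\gamma)\ge d/4$ |
| Estimation, $p\ge2$ | $\alpha+\gamma\ge d/2$ | $\gamma+\max(\alpha,\gamma)\ge d/2$ |
| Testing $\beta=0$ | $\alpha+\gamma\ge d/2$ | $\alpha+\gamma>0$ |

For example, let $d=4$ and $p=1$, with $\nu$ Lipschitz and $m$ only bounded. The complete cases give $n^{-1/3}$, whereas a cohort of size $n^2$ gives $n^{-1/2}$. With a second exposure the rate stays at $n^{-1/3}$ for every $N$. In general, for $p\ge2$ and $\alpha\ge\gamma$ the incomplete cases do not improve the rate, because $b$ reveals only one linear combination of the coordinates of $m$.

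*Remark 3.* Let $p=1$ and $\gamma<\alpha<d/4$. If $|\beta|$ is bounded away from 0, then (A.7) below allows $n^{-\kappa}$ to be replaced by the smaller quantity $n^{-4\alpha/(4\alpha+d)}$. The difficulty therefore lies at small effects. The lower bound for $n^{-\kappa}$ uses effects of order $n^{-2(\alpha-\gamma)/(4\gamma+d)}$.

## 4. TESTING THE NULL HYPOTHESIS OF NO EFFECT

A main motivation of LWRC was to test $\beta=0$ without a parametric model for confounding. Testing needs only the numerator $A$, so the last term of (4) disappears. Put $r_0=n^{-1/2}+(nN)^{-t/(2t+d)}$.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, with any $p\ge1$. For each $\tau>0$ there are a constant $C$ and a test of $\beta=0$ against $|\beta|\ge Cr_0$ whose two maximal error probabilities are at most $\tau$ for large $n$. There is also $c>0$ such that, for large $n$, every test against $|\beta|\ge cr_0$ has maximal error probabilities summing to at least $1/2$.

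Thus a sufficiently large cohort permits detection of effects of order $n^{-1/2}$ under any positive smoothness, even when estimation is slower by a power of $n$.

## 5. DISCUSSION

The incomplete cases play two roles. They reduce variance, as in LWRC. They also allow the smoothness of one regression function to compensate for the roughness of the other, and Theorem 1 gives the exact limits of this second role.

Several questions remain. We have assumed bounded variables and a known, or very accurately estimated, $\pi$. Theorem 3 does not assert semiparametric efficiency. Below the root-$n$ threshold, our tuning uses $(\alpha,\gamma)$. We also do not know whether $n^3$ in Theorem 2(b) can be reduced to $n^2$. A rough covariate density can change minimax rates even with complete data, as Aronow and Lopatto (2026) showed for variance estimation.

## APPENDIX: PROOFS

Throughout, $C$ denotes constants that do not depend on $n$, $N$, or the distribution. In the upper bounds we may assume $s\le d$. Indeed, if $s>d$, then truncating both exponents at $d$ changes only the Hölder radii. It preserves the hypotheses of the theorems and leaves $r$ and $r_0$ of order $n^{-1/2}$.

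### A.1 Kernel Approximations

The kernel $K$ is a linear combination of the first $d+1$ convolution powers of $K_0$. It is bounded, symmetric, and supported in $[-1,1]^d$. Moreover, $0\le\widehat K\le1$ and $|1-\widehat K(\omega)|\le C\min(1,|\omega|^{2d+2})$, so its moments of orders $1,\dots,2d+1$ vanish. Write $S_hg=K_h*(gf)$.

**Lemma A.1.** Under Assumption 2, suppose that $\|g\|_a$ and $\|g'\|_{a'}$ are bounded, where $a,a'\in[0,s]$. For small $h$,

(i) $|S_hg-gf|\le Ch^a$ on a neighborhood of the support of $\chi$;

(ii) $|\int\chi\,S_hg\,S_hg'-\int\chi gg'f^2|\le Ch^{a+a'}$;

(iii) $\int\chi(S_hg)^2\le\int\chi g^2f^2+Ch$.

*Proof.* After multiplication by a smooth cutoff, all functions may be taken to have compact support. Part (i) follows from Taylor's theorem.

Let $g_1$ and $g_2$ have compact support and bounded norms of orders $a$ and $a'$. Taylor's theorem gives $\|K_h*g_1-g_1\|_{L^2}\le Ch^a$. Taking $h=C/R$ and using Plancherel's identity, we obtain $\int_{|\omega|\ge R}|\widehat g_1|^2\le CR^{-2a}$, and similarly for $g_2$.

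Now evaluate $\int g_1(K_h*g_2-g_2)$ in the Fourier domain and use the Cauchy–Schwarz inequality. The region $|\omega|\ge1/h$ contributes $O(h^{a+a'})$. A shell $R\le|\omega|<2R$ with $1\le R\le1/h$ contributes at most $C(hR)^{2d+2}R^{-a-a'}$, and the unit ball at most $Ch^{2d+2}$. Summing over dyadic $R$ gives $O(h^{a+a'})$.

Write $S_hg=gf+e$ and $S_hg'=g'f+e'$. The difference in (ii) is $\int\chi(g'fe+gfe'+ee')$. The first two terms are covered by the preceding bound, and the third by (i).

Finally, $\chi^{1/2}S_hg=K_h*(\chi^{1/2}gf)+O(h)$ uniformly. Since $|\widehat K|\le1$, this gives (iii). ∎

### A.2 The Pair Statistics

Let $p=1$ and $v(z)=\operatorname{var}(X|Z=z)$. For the kernel version, define
$$\bar Q(g,g')=\int\chi\,S_\ell g\,S_\ell g',\qquad 
\bar D(g,g')=\int\chi\,(S_\ell g-S_hg)(S_\ell g'-S_hg'),\qquad \bar T(g)=\bar Q(g,1).$$
For the series version, condition on $Z_1,\dots,Z_N$, identify functions with their vectors of values, and define
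$$\bar Q(g,g')=g^TP_\ell g'/N,\qquad \bar D(g,g')=g^T(P_\ell-P_h)g'/N,\qquad \bar T(g)=\sum g(Z_i)/N .$$
In both cases put $\bar V=\bar T(v+m^2)-\bar Q(m,m)$.

**Lemma A.2.** Use a value of $\eta$ from Theorems 1–3, under the corresponding hypotheses. Let $B$ be nonrandom with $\eta_*\le B\le C$. Then $\bar D$ is positive semidefinite and, for large $n$,

$$c_0\le\bar V\le C_0,\qquad \bar D(m,m)\le Ch^{2\gamma},\qquad \bar D(\nu,\nu)\le Ch^{2\alpha}. \tag{A.1}$$

Moreover,

$$A-\beta\bar V=O_p(\eta_*),\qquad V_0-\bar V-\bar D(m,m)=O_p(n^{-1/2}+\eta/B), \tag{A.2}$$

$$D(X^*,Y)-\bar D(m,b)=O_p(\eta_*),\qquad D(Y,Y)-\bar D(b,b)=O_p(B\eta_*). \tag{A.3}$$

*Proof.* In each case $\ell\le h\to0$ and $\ell^t=O(\eta_*)$.

*Means, kernel version.* The starred variables have the same conditional means given $(X,Y,Z)$ as the unstarred ones. The statistics $T$, $Q$, and $D$ are therefore unbiased for $\bar T$, $\bar Q$, and $\bar D$ evaluated at the conditional means given $Z$. Since $E(XY|Z)=\beta(v+m^2)+m\nu$,

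$$EA=\beta\bar V+\bar T(m\nu)-\bar Q(m,\nu),\qquad EV_0=\bar V+\bar D(m,m). \tag{A.4}$$

Apply Lemma A.1(ii) to $(m,\nu)$ with exponents $(\gamma,\alpha)$, and to $(m\nu,1)$ with exponents $(\min(\alpha,\gamma),s)$. This gives $\bar T(m\nu)-\bar Q(m,\nu)=O(\ell^t)$.

The same lemma gives $\bar T(v+m^2)=\int\chi(v+m^2)f^2+o(1)$. Together with part (iii), this yields $L^{-3}-o(1)\le\bar V\le L^4+o(1)$. The form $\bar D$ is visibly positive semidefinite, and its bounds follow from part (i).

*Means, series version.* The matrix $P_\ell-P_h$ is a projection. Polynomial approximation gives $\|(I-P_h)g\|^2/N\le Ch^{2a}$ when $\|g\|_a$ is bounded. This proves the assertions about $\bar D$ and shows that
$$\bar T(m\nu)-\bar Q(m,\nu)=m^T(I-P_\ell)\nu/N=O(\ell^t).$$
Also $L^{-1}\le\bar V\le L^2$. Deleting the diagonal changes each mean by $O(\operatorname{tr}P_\ell/N)=O(n^2/N)$. Because $n^2/N\le1/n\le B\eta_*$, this is within the errors claimed.

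*Variances.* Let $G$ and $G'$ have bounded conditional means given $Z$, and conditional second moments at most $M$ and $M'$. These bounds are of order $N/n$ for starred variables and of order 1 for $Y$ and constants. The Hoeffding decomposition bounds the variance of a pair statistic by

$$C\left\{\frac{M+M'}N+\frac{MM'}{N^2\sigma^d}\right\}, \tag{A.5}$$

where $\sigma=\ell$ for $Q$ and $D$, and $\sigma=h$ for $Q-D$. The two terms bound the linear and the degenerate parts.

To verify (A.5) for the kernel version, note that $N(N-1)w_{ij}$ is $O(\sigma^{-d})$ and vanishes when $\|Z_i-Z_j\|_\infty>2\sigma$. This holds for $Q$ directly. It holds for $Q-D$ because its integrand is
$$K_\ell\otimes K_h+K_h\otimes K_\ell-K_h\otimes K_h .$$
The bound for $D$ follows by subtraction. For the series version, the off-diagonal part of a projection has operator norm at most 2 and squared Frobenius norm at most the rank, which is $O(\sigma^{-d})$. The sample mean $T(G)$ has variance at most $M/N$.

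In both versions, $(nN\ell^d)^{-1/2}=O(\eta)$ and $(n^2h^d)^{-1/2}\le\eta/B$. This proves (A.2) and the first part of (A.3).

For the second part, consider the kernel version first. If $h=\ell$, then $D=\bar D=0$. Otherwise (3) gives $B>(n/N)^{1/2}$, and (A.5) gives a standard deviation of order $(n/N)^{1/2}\eta_*\le B\eta_*$. In the series version the standard deviation is $O(n^{-3/2})$. ∎

### A.3 Proofs of Theorem 1(a) and Theorem 2

Let $p=1$. The statistic $A$ does not depend on $B$. By (A.1) and (A.2), the ratio $B/(|\beta|+\eta_*)$ and its reciprocal are $O_p(1)$. Hence, with arbitrarily high probability, $B$ belongs to a nonrandom set consisting of a bounded number of powers of 2. By a union bound, Lemma A.2 applies to the random $B$. The same argument applies to $o_p$ statements.

Define
$$R=\min_{|\lambda|\le4C_0/B}\bar D(m-\lambda b,m-\lambda b)\ge0 .$$
We have $2\lambda\bar D(m,b)-\lambda^2\bar D(b,b)=\bar D(m,m)-\bar D(m-\lambda b,m-\lambda b)$. It follows from (A.3) that

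$$\Gamma=\bar D(m,m)-R+O_p(\eta_*/B). \tag{A.6}$$

By (A.2), therefore, $V_0-\Gamma-\bar V=R+O_p(\eta_*/B)$. Because $\bar V\ge c_0$,
$$c_0|\widehat\beta-\beta|\le|A-\beta\bar V|+|\beta|\,|V_0-\Gamma-\bar V|=O_p(\eta_*)+|\beta|R .$$

The choice $\lambda=0$ gives $R\le Ch^{2\gamma}$. If $|\beta|\ge B/(4C_0)$, then $\lambda=1/\beta$ is also available and gives $R\le Ch^{2\alpha}/\beta^2$. If instead $|\beta|<B/(4C_0)$, then
$$B\le2(|A|+\eta_*)\le B/2+2|A-\beta\bar V|+2\eta_* .$$
On that event $B$ and $|\beta|$ are both $O_p(\eta_*)$. Since $R=0$ when $h=\ell$, we conclude that

$$\widehat\beta-\beta=O_p\left[\eta_*+1(h>\ell)\min\{Bh^{2\gamma},\,h^{2\alpha}/B\}\right]. \tag{A.7}$$

When $h>\ell$, we have $h^{d/2}\asymp B/(n\eta)$.

*Theorem 2.* Here $h^{d/2}\asymp Bn^{-1/2}$. If $\gamma\ge d/4$, then $Bh^{2\gamma}\le Bh^{d/2}=O_p(n^{-1/2})$. If $\alpha\ge d/4$, then $h^{2\alpha}/B\le h^{d/2}/B=O(n^{-1/2})$.

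*Theorem 1(a), $p=1$.* Put $h_0=n^{-2/(4\gamma+d)}$, so that $nh_0^{2\gamma+d/2}=1$ and $n^{-\kappa}=h_0^{\gamma+s}\le r$. When $h>\ell$ we have $B=nrh^{d/2}$. There are four cases.

- If $h\le h_0$, then $Bh^{2\gamma}=nrh^{2\gamma+d/2}\le r$.
- If $\gamma\ge\alpha$, then $B\ge(h/h_0)^{d/2}$. Hence $h=O_p(h_0)$ and $Bh^{2\gamma}=O_p(r)$.
- If $\alpha\ge d/4$, then $h^{2\alpha}/B\le1/(nr)\le r$.
- If $\gamma<\alpha<d/4$ and $h>h_0$, then
$$h^{2\alpha}/B\le h_0^{2\alpha-d/2}/(nr)=h_0^{2\alpha+2\gamma}/r\le r .$$

*Theorem 1(a), $p\ge2$.* Use the kernel statistics coordinatewise, with $X^*=\delta X/\pi$ and $(XX^T)^*=\delta XX^T/\pi$, and take $\widehat\beta=V_0^{-1}A$. Applying the lower bound on $\bar V$ to each linear combination of the coordinates of $X$ gives $\bar V\ge c_0I$. Equations (A.4) and (A.5) give

$$A-\bar V\beta=O_p\{n^{-1/2}+\ell^t+(nN\ell^d)^{-1/2}\}, \tag{A.8}$$

$$V_0-\bar V=O_p\{n^{-1/2}+(nN\ell^d)^{-1/2}+(n^2h^d)^{-1/2}+1(h>\ell)h^{2\gamma}\}.$$

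If $\gamma\ge\alpha$, take $\ell=(nN)^{-1/(2t+d)}$ and $h=h_0\ge\ell$. If $\alpha>\gamma$, take $\ell=h=n^{-2/(2t+d)}$. In either case both displays are $O_p(r)$, and $r\to0$. ∎

### A.4 Proof of Theorem 3

Now $\eta_*=n^{-1/2}$, $\eta=o(n^{-1/2})$, and $\ell^t=o(n^{-1/2})$.

For a Hölder function $g$ with positive exponent, consider the linear term in $G$ of a pair statistic whose second argument has conditional mean $g$. It has the form $N^{-1}\sum G_ig_n(Z_i)$, centered. For $Q$ and $Q-D$, the multiplier $g_n$ converges to $wg$, and so for $D$ it converges to 0. In the kernel version the convergence is uniform, by Lemma A.1(i). In the series version it holds in empirical mean square, by polynomial approximation and $\sum_i(P_\ell)_{ii}^2\le\operatorname{tr}P_\ell=o(N)$. This applies to $g=1,m,b$, and $m\nu$.

It follows that the linear parts in (A.3) are of smaller order than stated there. So are the degenerate parts, because $\eta=o(\eta_*)$. In the series version, so is the diagonal error, because $N/n^3\to\infty$. Hence the error in (A.6) improves to $o_p(n^{-1/2}/B)$.

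Next, $|\beta|R=o_p(n^{-1/2})$. This is trivial when $h=\ell$, so suppose $h^d\asymp B^2\log^2n/n$. When $|\beta|\ge B/(4C_0)$, the minimum in (A.7) is $O_p\{(\log^2n/n)^{2s/d}\}$, and $s>d/4$. Otherwise $|\beta|=O_p(n^{-1/2})$ and $R\le Ch^{2\gamma}=o_p(1)$.

Put $G=X^*Y-\beta(X^2)^*$, whose conditional mean is $m\nu$. Then
$$A-\beta V_0=T(G)-Q(X^*,Y)+\beta(Q-D)(X^*,X^*).$$
By (A.4), its mean is $-\beta\bar D(m,m)+o(n^{-1/2})$. By (A.5), its degenerate part is $O_p(\eta)$. Up to $o_p(n^{-1/2})$, its linear part is the average of
$$w(Z)\{G-X^*b-Ym+2\beta X^*m+m\nu\}=w(Z)\Psi .$$
The term $m\nu$ comes from the second argument of $Q(G,1)$ in the kernel version and from conditional centering in the series version. Note that $E(\Psi|Z)=0$. Combining these facts,
$$A-\beta(V_0-\Gamma)=N^{-1}\sum w(Z_i)\Psi_i+o_p(n^{-1/2}).$$

Finally, $B\ge n^{-1/2}$ and $\gamma>0$ give $V_0-\Gamma=\bar V+o_p(1)=E(w\widetilde X^2)+o_p(1)$. The limit is at least $2c_0$, so the truncation in Step 4 is eventually inactive. ∎

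### A.5 Proof of Theorem 1(b)

We compare pairs of mixtures, as did Robins et al. (2009). As in Shen, Gao, Witten, and Han (2020), we exploit the small size of groups of nearby design points.

Let $Z$ be uniform, and let $\Lambda$ be the uniform law on $[-\sqrt3,\sqrt3]$. Given $Z=z$, let $(X,Y)$ have density

$$\{1+x^Tm(z)\}\,[1+y\{x^T\beta+\nu(z)\}] \tag{A.9}$$

with respect to $\Lambda^{p+1}$. For small $m$, $\beta$, and $\nu$, both factors are at least $1/2$. Then (1) holds, $E(X|Z)=m$, and $\operatorname{cov}(X|Z)=I-mm^T$. The density of $Y$ given $Z$ is $1+yb(z)$.

For each term of $r$, we construct two priors on such distributions. Each has a nonrandom $\beta$, and the two values differ by a multiple of that term. We show that the Kullback–Leibler divergence between the two laws of the observed data is at most $1/2$. Their total variation distance is then at most $1/2$, and Le Cam's two-point argument gives the result (Tsybakov 2009, chap. 2). Below, $c$ is a sufficiently small constant and $e_k$ is the $k$th unit vector.

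Choose a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi^2(z-k)=1$. With independent symmetric signs $\zeta_k$, define
$$\xi(z)=\sum_k\zeta_k\psi(z/h-k).$$
Then $E\xi(z)=0$, $E\xi^2(z)=1$, and $\|\xi\|_a\le Ch^{-a}$. Also $\xi$ and $-\xi$ have the same law.

Join two subjects if their values of $Z$ are within $2h$ in the supremum norm. Different connected components involve different signs, so divergences conditional on the $Z$'s add over components.

Suppose that subjects are retained independently, with probability at most $\rho$ given $Z$. By counting spanning trees, the expected number of connected sets of $j$ retained subjects is at most
$$\binom Njj^{j-2}\rho^j(4h)^{d(j-1)}\le(eN\rho)^j(4h)^{d(j-1)} .$$
Hence, if $N\rho h^d$ is below a constant depending on $C$,

$$E\sum_{\text{components of size }j\ge2}C^j\le C'(N\rho)^2h^d. \tag{A.10}$$

**The term $n^{-1/2}$.** Take $m=0$ and $\nu=0$, and compare $\beta=0$ with $\beta=cn^{-1/2}e_1$. The variables $(Y,Z,\delta)$ have the same law under both. Each observed exposure contributes divergence at most $Cc^2/n$, and the expected number observed is at most $Ln$.

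**The term $(nN)^{-t/(2t+d)}$.** Let $h=(nN)^{-1/(2t+d)}$, $u=ch^\gamma$, and $v=ch^\alpha$. Since $Nh^d=1/(nh^{2t})$, we may assume that $Nh^d$ is small. Otherwise this term is $O(n^{-1/2})$.

Let $\xi'$ be an independent copy of $\xi$. Under both priors set $m=u\xi e_1$, and compare
$$\beta=0,\quad\nu=v\xi'\qquad\text{with}\qquad\beta=-\frac{uv}{1-u^2}e_1,\quad\nu=\frac{v\xi}{1-u^2}.$$
Both priors satisfy the assumptions for small $c$.

The function $b$ is $v\xi'$ under the first prior and $v\xi$ under the second. A component with no observed exposure therefore has the same law under both. So does a component of size 1, because (A.9) averages to 1 under each prior.

For a component of size $j$, the difference of the two full-data mixture densities vanishes when $u=0$ and when $v=0$. Its mixed derivative in $(u,v)$ is bounded by $C^j$. The difference is thus at most $C^juv$, and both densities are at least $4^{-j}$. These bounds persist when unobserved exposures are integrated out.

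The factors $\pi^\delta(1-\pi)^{1-\delta}$ are common to the two laws. Their sum over patterns with some $\delta_i=1$ is at most $jLn/N$. The chi-squared divergence of the component is therefore at most $C^j(uv)^2n/N$. By (A.10) with $\rho=1$, the total divergence is at most
$$C(uv)^2nNh^d=Cc^4 .$$
The separation is at least $uv=c^2h^t$.

**The term $n^{-\kappa}$.** For small vectors $a$ and $\theta$, set
$$m=a\xi,\qquad\beta=\theta+\frac{a\,a^T\theta}{1-|a|^2},\qquad\nu=-\frac{a^T\theta}{1-|a|^2}\,\xi .$$
Then $b=0$. Thus all the variables $(Y_i,Z_i,\delta_i)$ have a law free of $a$ and are independent of the signs. Condition on them, and form components among the complete cases only, so that (A.10) applies with $\rho=Ln/N$.

The exposures in a component have conditional density
$$q(a)=E_\xi\prod_i\{1+x_i^Ta\,\xi(Z_i)\}\,[1+y_i\{x_i-a\xi(Z_i)\}^T\beta].$$
This is an even function of $a$. For a component of size $j$, it is at least $4^{-j}$ and has second derivatives bounded by $C^j$. For $j=1$ it equals
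$$1+yx^T(I-aa^T)\beta=1+yx^T\theta,$$
which is free of $a$.

*Case $p=1$ or $\gamma\ge\alpha$.* Take $h=n^{-2/(4\gamma+d)}$, $u=ch^\gamma$, and $\theta=ch^{s-\gamma}e_1$. Compare $a=0$ with $a=ue_1$. The amplitude of $\nu$ is $O(c^2h^s)$, so the assumptions hold.

By evenness, $|q(ue_1)-q(0)|\le C^ju^2$. If $nh^d$ is small, then (A.10) bounds the divergence by $Cu^4n^2h^d=Cc^4$. The separation is at least $c^3h^{\gamma+s}=c^3n^{-\kappa}$. If $nh^d=1/(nh^{4\gamma})$ is not small, then $n^{-\kappa}=O(n^{-1/2})$.

*Case $p\ge2$ and $\alpha>\gamma$.* Take $h=n^{-2/(2t+d)}$, $u=ch^\gamma$, $v=ch^\alpha$, and $\theta=ce_2$. Compare $a=ue_1+ve_2$ with $a=ue_1-ve_2$. The amplitude of $\nu$ is $O(v)$ and $v\le u$, so the assumptions hold.

The difference between the two values of $q$ vanishes at $v=0$ and, by evenness, at $u=0$. It is therefore at most $C^juv$. If $nh^d$ is small, then the divergence is at most $C(uv)^2n^2h^d=Cc^4$. The first coordinates of $\beta$ differ by at least $2cuv=2c^3n^{-\kappa}$. If $nh^d=1/(nh^{2t})$ is not small, then again $n^{-\kappa}=O(n^{-1/2})$.

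One of the three terms of $r$ is at least $r/3$, which completes the proof. ∎

### A.6 Proof of Theorem 4

Use the kernel statistic $A$ with $\ell=(nN)^{-1/(2t+d)}$. By (A.8), which also holds for $p=1$, we have $A=\bar V\beta+O_p(r_0)$ with $\bar V\ge c_0I$. Rejecting when $|A|$ exceeds a large multiple of $r_0$ proves the first assertion.

Each of the first two comparisons in Section A.5 has $\beta=0$ under one prior and total variation distance at most $1/2$. This proves the second assertion. ∎
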